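# Full-Rank Intersection Subtensors of Prescribed Size in Multi-way Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix of rank $R$ has a nonsingular $P\times P$ submatrix for every $P\le R$. We ask whether an $N$-way tensor of multilinear rank $(R,\dots,R)$ has, in the same way, a $P\times\dots\times P$ subtensor whose unfoldings all have full rank. The adaptive fiber sampling algorithm of Caiafa and Cichocki is designed to pass through such subtensors. For $N=3$ we prove that they form a nested sequence whose sizes grow by at most two at each step, and that the sizes guaranteed for all such tensors with $R\ge P$ are exactly $P=1,2,3,5$. For every $N\ge4$ we construct tensors, with $R$ arbitrarily large, for which all sizes $5<P<R$ are missing. We then determine how many indices per mode are needed, in the worst case over $R\ge r$, to reach rank at least $r$ in all modes at once. For $N\ge4$ the answer is $\lambda_Nr+\mathcal O(N\log r)$, with an explicit constant $\lambda_N=\frac54,\frac74,\frac94,\frac{17}6,\dots$

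**Keywords:** concise tensor, fiber sampling, intersection subtensor, multilinear rank, pseudo-skeleton (CUR) decomposition.

## 1 Introduction

The skeleton approximation $\mathbf C\mathbf W^{-1}\mathbf R$ of a matrix requires a nonsingular intersection submatrix $\mathbf W$ [1]. Gaussian elimination supplies one of every size up to the rank, each contained in the next. A cross algorithm can therefore gain one unit of rank with each new row and column.

Caiafa and Cichocki [2] extended this approximation to tensors. Their Fiber Sampling Tensor Decomposition of type 1 (FSTD1) selects $P$ indices in each mode and forms

$$\widehat{\underline{\mathbf Y}}=[\![\underline{\mathbf W};\mathbf C_1\mathbf W_{(1)}^\dagger,\dots,\mathbf C_N\mathbf W_{(N)}^\dagger]\!],\tag{1}$$

where $\underline{\mathbf W}$ is the intersection subtensor and $\mathbf C_n$ holds the $n$-mode fibers through it. Their adaptive algorithm adds one index to each mode in turn, with pivots intended to keep every $\mathbf W_{(n)}$ at full rank. Full rank is also the hypothesis of their Proposition 1.

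In this paper we ask whether the subtensors sought by such an algorithm exist at all. Since $\widehat{\underline{\mathbf Y}}$ contains $\underline{\mathbf W}$ and is obtained from it by mode products, the two have the same multilinear rank. So we are also asking which ranks formula (1) can deliver from $P$ indices per mode.

Let $P_N(r)$ be the least $P$ with the following property: every $N$-way tensor of multilinear rank $(R,\dots,R)$, for any $R\ge r$, has a subtensor with at most $P$ indices per mode whose unfoldings all have rank at least $r$. Clearly $P_2(r)=r$, and treating the modes separately gives $P_N(r)\le Nr$. We prove that

$$P_3(r)=\begin{cases}r,&r\in\{1,2,3,5\},\\ r+1,&\text{otherwise},\end{cases}\tag{2}$$

and that, for $N\ge4$,

$$\lambda_N(r-1)\le P_N(r)\le\lambda_Nr+26N\ln r,\qquad
\lambda_N=\max_{2\le h\le N-2}\frac{(h-1)(N-h)+\frac12}{h}.\tag{3}$$

Thus one extra index per mode always suffices for three-way arrays. From four modes on, the worst case requires oversampling by a constant factor.

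### 1.1 Related works

The case $P=R$ is known. Every tensor has a subtensor whose dimensions equal its multilinear rank and whose unfoldings have full rank; see Wheeler [3, Proposition 3.5]. Cai, Hamm, Huang and Needell [4, Theorem 3.1] showed that (1) is exact precisely when the intersection subtensor retains the whole multilinear rank. Qi, Zhang and Chen [5] studied subtensors that have full rank in at least one mode. These results do not control all the modes simultaneously when $P<R$.

Karam [6, Proposition 3.4] proved that a tensor of CP rank at least $r$ has a subtensor of side at most $r$ and CP rank at least $r$. An example of Gowers [6, Proposition 2.1] shows that the corresponding statement fails for slice rank. Polynomial and then linear size bounds for partition rank were given in [7] and [8]. Those results concern a single scalar rank, and the last two allow a loss in that rank. Here $N$ ranks must be reached together, and we determine the sharp leading constant. We have not found this question in the literature.

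Some ingredients are borrowed. Lemma 1 is essentially the argument of [3, Lemma 3.4]. Our three-way examples resemble the Coppersmith–Winograd tensor [9], with its three blocks placed on disjoint indices. The sparse hypergraphs of Theorem 3 come from the first-moment method of Erdős [10], and Lemma 3(b) is standard rounding of a linear program.

### 1.2 Notation and definitions

We write $\mathbf Y_{(n)}$ for the $n$-mode unfolding of a real tensor $\underline{\mathbf Y}$. Its columns are the $n$-mode *fibers* and its rows are the $n$-mode *slices*. The *multilinear rank* lists the exact ranks of the $N$ unfoldings.

A *selection* $\mathcal B=(\mathcal I_1,\dots,\mathcal I_N)$ consists of a set of indices in each mode. We denote the multilinear rank of $\underline{\mathbf Y}(\mathcal B)$ by $\rho(\mathcal B)=(\rho_1(\mathcal B),\dots,\rho_N(\mathcal B))$. Following the usual terminology [11], the selection and its subtensor are *concise* if $\rho_n(\mathcal B)=|\mathcal I_n|$ for all $n$. A *concise $P$-cube* is a concise selection with $P$ indices in every mode.

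An index is *redundant* in $\mathcal B$ if its slice of $\underline{\mathbf Y}(\mathcal B)$ is a linear combination of the other slices of the same mode. It remains redundant when indices of other modes are removed.

A tensor is *separated* if any two positions of nonzero entries differ in at least two coordinates. Each fiber then has at most one nonzero entry. Hence, for a separated tensor, $\rho_n(\mathcal B)$ is the number of $n$-mode indices used by the nonzero entries of $\underline{\mathbf Y}(\mathcal B)$.

## 2 Main results

### 2.1 Reduction to concise tensors

**Lemma 1.** *Removing a redundant index does not change $\rho(\mathcal B)$. If $\mathcal B_0\subseteq\mathcal B$ is concise or empty, there is a concise $\mathcal B_1$ with $\mathcal B_0\subseteq\mathcal B_1\subseteq\mathcal B$ and $\rho(\mathcal B_1)=\rho(\mathcal B)$.*

**Proof.** Removing a redundant slice preserves the rank in its own mode. In any other mode, the removed fibers are linear combinations of fibers that remain.

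The slices indexed by $\mathcal B_0$ are independent in every selection containing $\mathcal B_0$. So a selection containing $\mathcal B_0$ that is not concise has a redundant index outside $\mathcal B_0$. Remove it and repeat. ∎

For the existence statements we may therefore assume that $\underline{\mathbf Y}$ is a concise $R\times\dots\times R$ tensor.

### 2.2 Three-way tensors

Let $\underline{\mathbf Y}$ be a concise $R\times R\times R$ tensor. The letters $i,j,k$ denote indices of modes $1,2,3$. For a set $D$ of indices, define the *loss*

$$\ell(D)=(R,R,R)-\rho(\text{all indices outside }D).$$

It is componentwise nondecreasing in $D$. By Lemma 1, a loss $(c,c,c)$ with $c<R$ gives a concise $(R-c)$-cube. Since a subset of independent slices is independent, we also have

$$\ell_n(D)=0\quad\Longrightarrow\quad\ell_n(D\cup E)=|E|\quad\text{for every set $E$ of $n$-mode indices}.\tag{4}$$

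Let $\{n,m,p\}=\{1,2,3\}$, and let $x$ be an $n$-mode index. Denote by $V_m(x)\subseteq\mathbb R^R$ the space of linear relations among the $m$-mode slices after $x$ is removed. Its dimension is $\ell_m(x)$.

For an $m$-mode index $y$, write $x\to y$ if $y$ is redundant after $x$ is removed. Equivalently, $y$ lies in the support of a vector of $V_m(x)$. Such a $y$ exists if and only if $\ell_m(x)\ge1$.

We call $x$ *free* if $\ell_m(x)=\ell_p(x)=0$. We call $(x,y)$ a *tight pair* if $x\to y$, $y\to x$ and $\ell_p(x)=0$. In that case $\ell(x)=\ell(y)=\ell(x,y)$, and this vector has entries $1,1,0$ in modes $n,m,p$.

**Lemma 2.**

*(a) As $x$ ranges over mode $n$, the sum of the spaces $V_m(x)$ is direct. Hence $\sum_x\ell_m(x)\le R$, and in case of equality every term is $1$. If $z$ is a free $p$-mode index, the same conclusion holds for $\sum_x\ell_m(z,x)$.*

*(b) If $x\to y$, then $\ell(y)\le\ell(x)$. If in addition $\ell_n(y)\ge1$, then $y\to x$ and $\ell(y)=\ell(x)$.*

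*(c) If $\ell_p(x)=0$, then $x$ belongs to a tight pair of modes $n,m$, or one of these two modes has a free index.*

**Proof.** (a) The map sending a coefficient vector to the corresponding combination of $m$-mode slices is injective. It sends $V_m(x)$ to matrices that vanish outside index $x$. These supports are disjoint, so the sum is direct.

If the sum is $\mathbb R^R$ and some $V_m(x)$ is zero, then every $m$-mode slice vanishes at $x$, contrary to conciseness. So equality forces all $R$ terms to be positive, and hence equal to $1$. Removing a free index leaves a concise tensor, to which the same argument applies.

(b) By Lemma 1, $\ell(y)\le\ell(x,y)=\ell(x)$. If $\ell_n(y)\ge1$, then $\ell_n(y)=\ell_n(x,y)=1$, because $\ell_n(x)=1$. Thus $x$ is redundant after $y$ is removed.

(c) If $x$ is not free, choose an $m$-mode index $y$ with $x\to y$. By (b), $\ell_p(y)=0$, and either $y$ is free or $(x,y)$ is tight. ∎

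**Proposition 1.** *Suppose that $R\ge3$ and that $\underline{\mathbf Y}$ has no concise $(R-1)$-cube. Then no index is free, every pair of modes has a tight pair, and $\underline{\mathbf Y}$ has a concise $(R-2)$-cube.*

**Proof.** By hypothesis, no set of indices has loss $(1,1,1)$.

*Step 1: for each mode $p$, some index $x$ of another mode has $\ell_p(x)=0$.*

Suppose this fails for $p=3$. By Lemma 2(a), $\ell_3(i)=\ell_3(j)=1$ for all $i,j$. The span of the frontal slices therefore has a basis with one matrix supported on each row, and another basis with one matrix supported on each column.

This span is thus closed under restriction to a row and under restriction to a column. So it is spanned by matrix units, one in each row and each column. Consequently $\underline{\mathbf Y}$ has exactly $R$ nonzero tubes, which are independent and lie in distinct rows and columns. Then $\ell(i)=(1,1,1)$ for every $i$, a contradiction.

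*Step 2: free indices occur in at most one mode.*

Suppose that $i$ and $j$ are free. We claim that some $k$ satisfies

$$\ell_2(i,k)=\ell_1(j,k)=0.\tag{5}$$

By Lemma 2(a), $\sum_k\ell_2(i,k)\le R$ and $\sum_k\ell_1(j,k)\le R$. Either some $k$ has $\ell_2(i,k)+\ell_1(j,k)\le1$, or both sums equal $R$ and all their terms equal $1$. In both cases we can choose $k$ for which both numbers are at most $1$.

Assume that $\ell_2(i,k)=1$. If $\ell_1(k)=0$, then (4) gives $\ell(i,k)=(1,1,1)$. Hence $\ell_1(k)=\ell_1(j,k)=1$. If now $\ell_2(k)=0$, then (4) gives $\ell(j,k)=(1,1,1)$. Hence $\ell_2(k)=1$, and so $\ell(k)=(1,1,1)$. This is again impossible. Therefore $\ell_2(i,k)=0$, and (5) follows by symmetry.

By (5), the index $k$ is free. Apply the claim to the free indices $i$ and $k$. It gives $j'$ with $\ell_3(i,j')=\ell_1(j',k)=0$. Together with $\ell_2(i,k)=0$ and (4), this yields $\ell(i,j',k)=(1,1,1)$, a contradiction.

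*Step 3: no index is free.*

Suppose that $k$ is free. Steps 1 and 2 and Lemma 2(c) give a tight pair $(i,j)$. Since $\ell_3(i,j)=0$, we have $\ell_3(i,j,k)=1$. The index $j$ is redundant after $i$ and $k$ are removed, so $\ell_1(i,j,k)=\ell_1(i,k)=1$ by (4). Symmetrically, $\ell_2(i,j,k)=1$. This is a contradiction.

*Step 4: removing three tight pairs.*

Steps 1 and 3 and Lemma 2(c) give tight pairs $(i,j)$, $(i',k)$ and $(j',k')$. The two indices in each mode are distinct, because their losses differ. Since $\ell_1(j',k')=0$, equation (4) gives $\ell_1(i,i',j',k')=2$.

The relation that makes $j$ redundant after removing $i$ involves only indices $j''$ with $i\to j''$. These have $\ell_3(j'')=0$, so $j'$ is not among them. Thus $j$ is still redundant after removing $i,i',j',k'$. The same reasoning applies to $k$, also after $j$ has been removed.

The six indices therefore have loss $2$ in mode $1$. By symmetry their loss is $(2,2,2)$. ∎

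The exceptional tensors are rigid enough to restrict the value of $R$.

**Proposition 2.** *Under the hypotheses of Proposition 1, either $R=5$ or $R\ge7$.*

**Proof.** By Proposition 1 and Lemma 2(c), an index $x$ with $\ell_p(x)=0$ belongs to a tight pair. We then say that $x$ has *type $p$*. An index without a type is a *hub*. The loss of a hub is at least $(1,1,1)$ and differs from $(1,1,1)$. Let $s_n$ be the number of hubs in mode $n$.

Let $\mathcal I$ and $\mathcal J$ be the sets of indices of type $3$ in modes $1$ and $2$. They are nonempty. By Lemma 2, the lines $V_2(i)$, $i\in\mathcal I$, are independent and supported on $\mathcal J$. Hence $|\mathcal I|\le|\mathcal J|$, and symmetry gives $|\mathcal I|=|\mathcal J|=:z_3$. The independence of these lines also gives

$$\ell_2(D)\ge|D|\qquad\text{for }D\subseteq\mathcal I.\tag{6}$$

Define $z_1$ and $z_2$ in the same way. We shall prove that $z_n\ge2s_n\ge2$, taking $n=3$ without loss of generality.

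The lines $V_2(i)$, $i\in\mathcal I$, span all vectors supported on $\mathcal J$. So a nonzero entry $(i,j,k)$ with $j\in\mathcal J$ has $i\in\mathcal I$. For the same reason, $k$ of type $2$ would force $i$ to have type $2$, and $k$ of type $1$ would force $j$ to have type $1$. Hence $k$ is a hub, and $s_3\ge1$.

Now let $k$ be any hub. We claim that $k\to i$ implies $i\in\mathcal I$. Otherwise $\ell_3(i)\ge1$, and Lemma 2(b) gives $\ell(i)=\ell(k)=\ell(i,k)=(1,b,1)$, where $b\ge2$. Choose $j$ with $i\to j$. Then

$$\ell(j,k)\le\ell(i,j,k)=\ell(i,k)=\ell(k),$$

so $k\to j$ as well. Since $\ell_2(j)=1<b$, the loss of $j$ differs from those of $i$ and $k$. Lemma 2(b) now forces $\ell_1(j)=\ell_3(j)=0$. Thus $j$ is free, which is impossible. This proves the claim.

After removing $k$, we can successively remove $\ell_1(k)$ redundant indices from mode $1$. By the claim they form a set $D\subseteq\mathcal I$. Using (6),

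$$\ell_2(k)=\ell_2(D\cup\{k\})\ge|D|=\ell_1(k).$$

By symmetry $\ell_1(k)=\ell_2(k)$, and this common value is at least $2$. As $k$ ranges over the hubs, the spaces $V_1(k)$ are independent and supported on $\mathcal I$. Therefore $z_3\ge2s_3$.

Finally, counting the indices of mode $n$ gives $R=s_n+z_1+z_2+z_3-z_n$. So $c=z_n-s_n$ does not depend on $n$, and

$$R=s_1+s_2+s_3+2c,\qquad1\le s_n\le c.\tag{7}$$

If $c=1$, then $R=5$. If $c\ge2$, then $R\ge7$. ∎

**Theorem 1 (Three-way tensors).** *Every tensor of multilinear rank $(R,R,R)$ has a nested sequence of concise cubes whose sizes increase from $1$ to $R$ in steps of at most $2$. The sequence can be chosen to include each of the sizes $1,2,3,5$ that does not exceed $R$.*

*Conversely, for $P=4$ and for every $P\ge6$, some tensor of multilinear rank $(P+1,P+1,P+1)$ has no concise $P$-cube. Consequently, (2) holds.*

**Proof.** Start from a concise $R$-cube and descend by one whenever possible. A nonzero entry always allows the step from size $2$ to size $1$. When a step of one is impossible, Proposition 1 allows a step of two. By Proposition 2, the skipped size is $4$ or at least $6$.

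For the converse, take integers satisfying (7). We construct a tensor from three blocks of entries equal to $1$. Block $n$ has $s_n+c$ entries. In mode $n$ they share $s_n$ indices, each used at least twice. In the other two modes every entry of the block has its own new indices. Different blocks use disjoint indices. The result is a separated, concise $R\times R\times R$ tensor.

Suppose that a concise $(R-1)$-cube omits $w_n$ entries of block $n$ and $u_n$ of its shared indices. Then

$$u_n+\sum_{m\ne n}w_m=1\qquad(n=1,2,3).$$

If $u_n\ge1$, then $w_n\ge2$, which violates the other two equations. Hence all $u_n$ vanish. Adding the equations gives $2(w_1+w_2+w_3)=3$, which is impossible.

The choice $(s_1,s_2,s_3)=(1,1,1)$ gives every odd $R\ge5$. The choice $(2,1,1)$ gives every even $R\ge8$. ∎

### 2.3 $N$-way tensors

With four or more modes, the gaps between sizes are unbounded.

**Theorem 2 (Missing sizes).** *Let $N\ge4$, let $L\ge8$ be even, and put $R=2L^2-3$. There is a concise $N$-way tensor of size $R\times\dots\times R$, with entries in $\{0,1\}$, that has no concise $P$-cube for $5<P<R$.*

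**Proof.** The $L\times L$ toroidal grid is a $4$-regular bipartite graph. Delete four horizontal edges that lie in four distinct rows and have their endpoints in eight distinct columns. The remaining graph $G$ has $M=2L^2-4$ edges.

On new vertices, take a bipartite forest $F$ made of $M/2$ disjoint paths with two edges, half of them centered on each side. Each side of $G\cup F$ has $L^2/2+3M/4=M+1=R$ vertices.

First let $N=4$. Index modes $1$ and $2$ by $0,\dots,M$, and modes $3$ and $4$ by the two sides. For $\tau=1,\dots,M$, put a $1$ at $(\tau,0,u,v)$ if $uv$ is the $\tau$-th edge of $G$, and at $(0,\tau,u,v)$ if $uv$ is the $\tau$-th edge of $F$. This tensor is separated and concise.

Consider a concise $P$-cube with $P\ge2$. It contains entries from both graphs, since otherwise $\rho_1$ or $\rho_2$ would be $1$. Therefore it contains exactly $P-1$ edges of each graph, and together these cover $2P$ vertices. The edges from $F$ cover at least $\frac32(P-1)$ vertices. The set $S$ covered by the edges from $G$ thus satisfies

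$$4|S|-2(P-1)\le8.\tag{8}$$

Let $\partial S$ be the set of toroidal grid edges leaving $S$, and let $\mu$ be the number of deleted edges with both ends in $S$. Counting degrees shows that the left side of (8) is at least $|\partial S|+2\mu$.

Call a row or column *mixed* if it meets both $S$ and its complement. Suppose that $a$ rows and $b$ columns are mixed. Each contributes at least two edges to $\partial S$, so

$$2(a+b)+2\mu\le8.\tag{9}$$

In particular there are unmixed rows and unmixed columns. Since every row meets every column, the unmixed lines lie all outside $S$ or all inside $S$.

In the first case $|S|\le ab\le4$. A simple bipartite graph on at most four vertices has at most four edges, so $P\le5$.

In the second case the complement of $S$ lies in an $a\times b$ subgrid. It meets at most $\min(a,b)$ deleted edges, so $\mu\ge4-\min(a,b)$. Now (9) forces $a=b=0$. Then $|S|=L^2$, and (8) gives $P=R$.

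For $N>4$, repeat the last coordinate of each nonzero entry $N-4$ more times. The tensor remains separated and concise, and the argument applies to its first four modes. ∎

We next give the lower bound in (3). The matching upper bound is proved in Section 3.

**Theorem 3 (Necessary oversampling).** *Let $N\ge4$ and $r\ge2$. For arbitrarily large $R$ there is a concise $N$-way tensor of size $R\times\dots\times R$ with the following property. Every selection with $\rho_n\ge r$ for all $n$ has at least $\lambda_N(r-1)$ indices in some mode.*

**Proof.** Let $h$ attain the maximum in (3), and put $d=N-h\ge2$. We use $h$-partite hypergraphs, in which every edge has one vertex in each part.

Take $v$ vertices per part, and include each possible edge independently with probability $4h(d-1)v^{1-h}$. With probability tending to one as $v\to\infty$, there are at least $2h(d-1)v$ edges.

For fixed $e$, there are $\mathcal O(v^{(h-1)e-1})$ possible sets of $e$ edges that cover fewer than $(h-1)e$ vertices. The expected number of them that are present is $\mathcal O(1/v)$.

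Put $M=2hv$. For large $v$, after discarding surplus edges, we obtain a hypergraph with exactly $(d-1)M$ edges in which any $(d-1)(r-1)$ edges cover at least $(h-1)(d-1)(r-1)$ vertices. Give each of the colors $1,\dots,d-1$ to $M$ of its edges.

On new vertices, add $hv$ pairs of edges of color $d$. Different pairs are disjoint, and the two edges of a pair share exactly one vertex. Each part contains the shared vertex of $v$ pairs. Every part now has $v+(2hv-v)=M$ vertices. Add one isolated vertex to each part and label its vertices $0,\dots,M$.

Define a tensor of side $R=M+1$, with all modes indexed by $0,\dots,M$, by placing ones as follows.

- For the $\tau$-th edge of color $n$, where $1\le\tau\le M$, use coordinate $\tau$ in mode $n$, coordinate $0$ in the other modes among the first $d$, and the vertices of the edge in the last $h$ modes.
- For each $u$, use the position $(0,\dots,0,u,\dots,u)$, with $d$ initial zeros.

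The second family gives an $R\times R$ identity submatrix in each of the last $h$ unfoldings. In a mode $n\le d$, the slices $1,\dots,M$ each have one nonzero entry, at distinct positions. Slice $0$ has a nonzero entry at a further position, coming from another color. The tensor is therefore concise.

A selection with all ranks at least $r$ contains at least $r-1$ edges of each color. Any $r-1$ edges of color $d$ cover at least $(h-\frac12)(r-1)$ vertices. So the last $h$ modes together contain at least

$$(h-1)(d-1)(r-1)+\left(h-\tfrac12\right)(r-1)=h\lambda_N(r-1)$$

selected indices. ∎

## 3 An Algorithm for the Selection of Indices

To raise the rank in one mode we add fibers of that mode. Each fiber also introduces indices in the other modes. The task is to make these indices coincide often in the modes whose rank is already large enough. We treat fibers as edges, colored by their mode. Repeated edges are allowed throughout this section.

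**Lemma 3.** *Consider a bipartite graph with $s\ge1$ vertices on each side and edges of $d\ge1$ colors. Suppose that color $n$ has at least $s+t_n$ edges, where $0\le t_n\le t$ are integers, and put $T=\sum_nt_n$. We can choose exactly $t_n$ edges of each color $n$ so as to meet either one of the following requirements.*

*(a) They cover at most $T/2+t/4+d$ vertices on each side.*

*(b) They cover at most $t+d$ vertices on one prescribed side.*

**Proof.** (a) Call color $n$ *open* while fewer than $t_n$ of its edges have been chosen. An open color has more than $s$ unchosen edges.

If two colors are open, they have more than $2s$ unchosen edges on $2s$ vertices. These edges contain a cycle, possibly of length two. Choose edges consecutively along this cycle until it is complete or one color closes.

A complete cycle with $e$ edges covers $e/2$ vertices on each side. A path with $e$ edges covers at most $e/2+1$. Repeat while at least two colors are open. At most $d-1$ paths occur, since each closes a color.

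Suppose that one color remains open and needs $t'\le t$ more edges. While it is open, the pigeonhole principle gives two unchosen edges sharing a vertex on whichever side we prescribe. Choose such pairs, alternating the side, and take a last single edge if necessary. Every four edges cover at most three vertices on each side, so these $t'$ edges cover at most $3t'/4+1$.

The total on each side is at most

$$\frac{T-t'}2+(d-1)+\frac{3t'}4+1\le\frac T2+\frac t4+d.$$

(b) For a vertex $u$ on the prescribed side, let $\deg_n(u)$ be its degree in color $n$. Minimize $\sum_u\xi_u$ subject to

$$0\le\xi_u\le1,\qquad\sum_u\deg_n(u)\,\xi_u\ge t_n\quad\text{for all }n.$$

The constant vector $\xi_u=\min(1,t/s)$ is feasible, so the minimum is at most $t$. An optimal extreme point has at most $d$ fractional coordinates. Its support has at most $t+d$ vertices and meets at least $t_n$ edges of each color $n$. ∎

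**Lemma 4.** *Let $N=h+d\ge4$ with $h,d\ge1$. Consider an $h$-partite hypergraph with $s\ge1$ vertices per part and edges of $d$ colors. Suppose that color $n$ has at least $s+t_n$ edges, where $0\le t_n\le t$. We can choose $t_n$ edges of each color $n$ that together cover at most $\lambda_Nt+2N$ vertices in every part.*

**Proof.** For $h=1$, use the argument of Lemma 3(b), which involves only one side, and the fact that $\lambda_N>1$.

Let $h\ge2$. List the $T=\sum_nt_n$ requests for edges color by color, and deal them cyclically to $h$ stages. Stage $a$ receives $T_a\ge T/h-1$ requests, of which at most $t/h+1$ have any one color.

In stage $a$, project the unchosen edges onto parts $a$ and $a+1$, taken modulo $h$, and apply Lemma 3(a). Its hypothesis holds because each color retains at least $s$ more edges than it has outstanding requests.

Part $a$ is one of the two projected parts in stages $a-1$ and $a$. In any other stage it receives at most one new vertex per edge. Its total is at most

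$$T-\frac{T_{a-1}+T_a}{2}+2\left(\frac{t/h+1}{4}+d\right)
\le\frac{(h-1)d+\frac12}{h}\,t+2d+\frac32,$$

where we used $T\le dt$. The coefficient of $t$ is at most $\lambda_N$. This holds by definition for $h\le N-2$, and for $h=N-1$ the coefficient is less than $1$. Finally, $2d+\frac32\le2N$. ∎

**Proposition 3.** *Let $\underline{\mathbf Y}$ be a concise $R\times\dots\times R$ tensor with $N\ge4$ modes. Let $\mathcal B$ be a concise selection with $q\le\rho_n(\mathcal B)\le\lambda_Nq+C$ for all $n$, where $q\ge1$ and $C\ge0$. If $1\le t\le\lceil q/11\rceil$ and $q+t\le R$, there is a concise $\mathcal B'\supseteq\mathcal B$ with*

$$q+t\le\rho_n(\mathcal B')\le\lambda_N(q+t)+C+2N\qquad\text{for all }n.$$

**Proof.** Write $\rho_n=\rho_n(\mathcal B)$ and $s=R-q-t$. Call mode $n$ *deficient* if $\rho_n<q+t$, and in that case put $t_n=q+t-\rho_n\le t$. If no mode is deficient, take $\mathcal B'=\mathcal B$.

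For each deficient mode $n$, choose $\rho_n$ fibers through $\mathcal B$ whose restrictions to $\mathcal I_n$ form a nonsingular matrix. Complete them to a basis of $\mathbb R^R$ using $R-\rho_n=s+t_n$ further $n$-mode fibers, which we call *candidates*.

Any $t_n$ candidates, together with the original fibers, form a matrix of column rank $q+t$. Its rows in $\mathcal I_n$ are independent, so $t_n$ further rows complete them to a nonsingular submatrix. Add these row indices and the fixed coordinates of the chosen candidates to $\mathcal B$. Doing this for all deficient modes makes every rank at least $q+t$.

Each mode gains at most $\sum_nt_n$ indices. A deficient mode therefore ends with at most $q+t+(N-1)t=q+Nt$ indices. Taking $h=2$ in (3) gives

$$\lambda_N\ge\frac{2N-3}{4}\ge\frac{N+11}{12},$$

and so $(N-\lambda_N)/11\le\lambda_N-1$. Since $t\le q/11+1$, we obtain $q+Nt\le\lambda_N(q+t)+N$, as required.

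It remains to choose the candidates so as to control the $h$ modes that are not deficient. Each of these has at most $s$ indices outside $\mathcal B$. If $h=0$ or $s=0$, any choice works.

Otherwise, label all the indices of each such mode by $1,\dots,s$, giving distinct labels to those outside $\mathcal B$. Every candidate then determines an edge of an $h$-partite hypergraph, colored by its mode. Lemma 4 chooses candidates that use at most $\lambda_Nt+2N$ labels in each part. They introduce at most that many new indices in each of these modes.

Finally, apply Lemma 1 to make the enlarged selection concise while retaining $\mathcal B$. ∎

**Algorithm 1: Selection of indices for a target rank**

INPUT: a concise $R\times\dots\times R$ tensor with $N\ge4$ modes, and an integer $1\le r\le R$.
OUTPUT: a concise selection whose ranks are all at least $r$.

1. Let $\mathcal B$ be the position of a nonzero entry, and set $q=1$.
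2. While $q<r$, put $t=\min(\lceil q/11\rceil,r-q)$, enlarge $\mathcal B$ as in Proposition 3, and replace $q$ by $q+t$.
3. Return $\mathcal B$.

### 3.1 Number of selected indices

**Theorem 4 (Sufficient oversampling).** *Let $N\ge4$ and $1\le r\le R$. Every $N$-way tensor of multilinear rank $(R,\dots,R)$ has a concise selection with between $r$ and $\lambda_Nr+26N\ln r$ indices in every mode. Together with Theorem 3, this proves (3).*

**Proof.** Pass to a concise $R$-cube and apply Algorithm 1. The case $r=1$ is immediate. By Proposition 3, after $\nu$ iterations every mode has between $q$ and $\lambda_Nq+2N\nu$ indices. Every iteration except possibly the last multiplies $q$ by at least $12/11$. For $r\ge2$, the number of iterations is therefore at most

$$\left\lceil\frac{\ln r}{\ln(12/11)}\right\rceil\le11.5\ln r+1\le13\ln r.\qquad∎$$

Since $\lambda_N=N+1-\min_h\left(h+(N-\tfrac12)/h\right)$, we have $\lambda_N=(\sqrt N-1)^2+\mathcal O(N^{-1/2})$. Table 1 lists the first values.

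**Table 1:** The sharp oversampling factor $\lim_{r\to\infty}P_N(r)/r$.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Factor | $1$ | $1$ | $5/4$ | $7/4$ | $9/4$ | $17/6$ | $7/2$ | $25/6$ |

## 4 Examples

### 4.1 The smallest three-way example

The case $R=5$ of the construction in Theorem 1 has ones at the six positions

$$(1,2,2),\quad(1,3,3),\quad(2,1,4),\quad(3,1,5),\quad(4,4,1),\quad(5,5,1).$$

Its multilinear rank is $(5,5,5)$, but each of its $4\times4\times4$ subtensors has a rank-deficient unfolding. No pivoting rule can satisfy the hypothesis of [2, Proposition 1] on this tensor with four indices per mode. The exact reconstruction theorems of [2], which concern $P\ge R$, are unaffected.

### 4.2 Perturbed tensors

In the examples of Theorems 1 and 2, the rows of each unfolding are nonzero $\{0,1\}$-vectors with disjoint supports. All $R$ singular values are therefore at least $1$.

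Add any perturbation of Frobenius norm at most $\varepsilon<1$. These singular values remain at least $1-\varepsilon$. Yet, for each missing size $P$, every $P\times\dots\times P$ subtensor has an unfolding whose $P$-th singular value is at most $\varepsilon$. If the perturbation restores full rank, one of the pseudo-inverses in (1) has norm at least $1/\varepsilon$.

### 4.3 The role of the hypotheses

Equality of the mode ranks is needed in Theorem 1. The separated tensor with ones at $(\tau,0,\tau)$ and $(0,\tau,M+\tau)$, for $1\le\tau\le M$, has multilinear rank $(M+1,M+1,2M)$. All its selections satisfy $\rho_3\ge\rho_1+\rho_2-2$, so it has no concise $P$-cube with $P\ge3$.

The obstructions also require structure in the chosen coordinates. Suppose that a concise $R\times\dots\times R$ core is multiplied by generic factor matrices. For $P\le R$, each unfolding of the core has a nonzero $P\times P$ minor, which involves at most $P$ indices in each mode. Hence, for any selection of side $P$, each unfolding has a $P\times P$ minor that is a nonzero polynomial in the factors. Every such selection is then concise.

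## 5 Conclusions

For tensors of multilinear rank $(R,\dots,R)$, the existence of full-rank intersection subtensors of intermediate size depends sharply on the number of modes. Matrices admit every size. Three-way tensors admit at least one of any two consecutive sizes, and only the sizes $1,2,3,5$ are guaranteed. With four or more modes, all sizes between $6$ and $R-1$ can be absent. Reaching rank $r$ in every mode then takes $\lambda_Nr+\mathcal O(N\log r)$ indices per mode in the worst case.

These results concern ranks and do not bound the approximation error of (1). The constructions may inspect the whole concise $R$-cube, so they do not have the sampling cost of the algorithm in [2]. We do not know whether the logarithmic term in (3) can be replaced by a constant depending only on $N$.
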